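# Accelerated Distributed Learning with Dimension-Free Uploads and No Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-$k$ sparsification and truncated SVD are biased, and the usual remedy is to store a correction vector at every client. Even with this memory, guarantees based on the contraction parameter show no saving over sending whole gradients. We prove that, for convex losses, stateless clients can use these compressors with no loss in rounds and with nearly the smallest possible upload. Our method, *Hierarchical Aggregate Feedback* (HAF), is deterministic and reaches accuracy $\varepsilon$ in $O(\sqrt{LR^2/\varepsilon})$ rounds, like uncompressed accelerated gradient descent. Over the whole run, a client uploads $\tilde O(MR^2/\varepsilon)$ entries or rank-one matrices, plus logarithmically many linear sketches of comparable total size. Here $M$ is the clients' average smoothness in the maximum or spectral norm. No bound on gradient dissimilarity is assumed. A variant removes the logarithmic factor from the upload, and we give lower bounds for both resources.

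**Index Terms:** distributed learning, biased compression, stateless clients, acceleration, communication complexity.

## 1. Introduction

A server and $N$ clients want to minimize

$$f(x)=\frac1N\sum_{n=1}^N f_n(x),\tag{1}$$

where only client $n$ can evaluate $f_n$. Uploads are the scarce resource, so clients often send only the largest entries or leading singular components of an update. These compressors are biased. Error feedback [3, 4] corrects the bias through one control variate per client, which stateless devices cannot keep.

Ortega, Huang, Li and Jafarkhani [1] proposed replacing control variates with temporal prediction, as in video coding. Their method, CAFe, doubles the download so that clients can subtract the previous aggregate before compressing. Its analysis requires $\omega B^2<1$, where $\omega$ is the contraction parameter and $\frac1N\sum_n\|\nabla f_n\|^2\le B^2\|\nabla f\|^2$. Keeping $0.1\%$ of the entries therefore allows $B^2$ only up to about $1.001$. Also, the tuned bound is no better than that of direct compression. This leaves open how much upload biased compression can save without control variates, and at what cost in rounds.

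We answer this question for convex losses, up to logarithmic factors and word length. As in CAFe, the server broadcasts two vectors per round and uses only the average of the replies. The second vector is now an earlier model, chosen by the dyadic rule of hierarchical video coding. Clients compress the difference between their gradients at the two models.

The main obstacle is that acceleration accumulates biased errors, and a stateless client cannot repay them later. We handle this by also using the prediction structure in the optimizer. Each new model is pulled slightly toward its reference. This pull produces a negative Bregman divergence along every prediction edge, and these terms pay for all the compression errors.

## 2. Related Work

Most analyses of biased compression use only the contraction parameter, including the tight analysis in [6]. In [7], an accelerated method is shown to be nearly optimal in that model; see also [8]. With top-$k$, however, the resulting upload bound is no smaller than that of uncompressed acceleration. In [5], EF21 is shown to beat gradient descent when each feature belongs to few clients. In [9], dimension-free bounds are proved for the buffer of a stateful method, with an additive floor in the rate. The stateless methods of [1, 2] need small dissimilarity.

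Randomization offers another route. The sparsifiers of [10, 11] have variance governed by the $\ell_1$ or nuclear norm, and [12] debiases greedy compressors. MARINA [13] applies unbiased compression to consecutive gradient differences. Linear sketches are used with stateless clients in [14]. CORE [15] obtains an upload proportional to the trace of a fixed Hessian majorant, and is accelerated for quadratics. Unbiased errors average out over the rounds, whereas ours may add up. We do not claim that greedy compression beats unbiased compression.

We borrow several tools. The dyadic reference structure appears in video coding [16] and data structures [17], and trees of gradient differences appear in private optimization [18]. Pulling iterates toward a single snapshot is the negative momentum of Katyusha [19]. Lemma 2 combines that idea, on a tree, with an error analysis in the style of [20]. Our outer loops follow [21] and [22]. The lower bounds adapt arguments from [24] and [25].

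## 3. HAF overview

We treat two cases together.

- In the *sparse case*, models lie in $\mathbb R^d$, and $\|\cdot\|_1,\|\cdot\|_\infty$ have their usual meaning.
- In the *low-rank case*, models are $d\times p$ matrices with $d\le p$, and $\|\cdot\|_1,\|\cdot\|_\infty$ denote the nuclear and spectral norms.

The unmarked norm is Euclidean or Frobenius.

**Definition 1.** A *compressor of order $m$* is an encoder followed by a decoder whose composition satisfies

$$\|\mathcal C_m(v)-v\|\le \|v\|_1/\sqrt m\qquad\text{for all }v.\tag{2}$$

If $m\ge d$, we send $v$ uncompressed and charge order $d$. A client's *upload* is the sum of the orders of its messages.

**Example 1 (Greedy compression).** Keep the $m$ largest entries, or the $m$ leading singular components. Each discarded magnitude is at most $\|v\|_1/m$, and their sum is at most $\|v\|_1$. This gives (2). The message consists of $m$ index–value pairs, or of $m(d+p)$ numbers.

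**Example 2 (Linear sketch).** There is a fixed linear map $A_m$ such that sending $A_mv$ and decoding by $\arg\min\{\|u\|_1:A_mu=A_mv\}$ satisfies (2). The message has $O(m\log 2d)$ numbers in the sparse case and $O(mp)$ numbers in the low-rank case. See Appendix A.

HAF runs in epochs of $T=2^J$ rounds, numbered $0,\dots,T-1$. Round $0$ is the *key frame*. For $t\ge1$, let $\ell_t$ be the largest power of two dividing $t$. The *reference* of round $t$ is $\pi(t)=t-\ell_t$.

For $1\le t\le T$, let
$$c_t=\#\{s\in\{1,\dots,T-1\}:\pi(s)<t\le s\}.$$
Intervals $(\pi(s),s]$ of equal length are disjoint, so $c_t\le J$. Also, $c_T=0$. Given $0<\lambda\le\Lambda$, define

$$a=\sqrt{\frac{\lambda}{8\Lambda}},\qquad W=\frac1{2J},\qquad b_t=1+a(t-1)-Wc_t\ \ge\ \frac12 .\tag{3}$$

Starting from $x_0=z_0=y_0$, the server computes

$$y_t=\frac{b_tx_{t-1}+Wy_{\pi(t)}+az_{t-1}}{b_t+W+a},\qquad
x_t=y_t-\frac{h_t}{4\Lambda b_{t+1}},\qquad
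z_t=z_{t-1}-\frac a\lambda h_t,\tag{4}$$

where $h_t$ is a gradient estimate at $y_t$. The term $Wy_{\pi(t)}$ is the pull toward the reference.

Algorithm 1 describes one epoch, which works on a regularized loss. Algorithm 2 halves the regularization between epochs. The constants $L$ and $M$ are defined in Section 4.

> **Algorithm 1: Epoch$(\lambda,y_0,h_0)$**
>
> 1. Set $\Lambda=2L$. Let $T=2^J$ be the least power of two with $aT\ge128$, and let $k=\lceil J^2TM/\Lambda\rceil$.
> 2. For $t=1,\dots,T-1$:
>    - The server computes $y_t$ by (4), and broadcasts $y_t$, $y_{\pi(t)}$ and the order $k\ell_t$.
>    - Client $n$ uploads the greedy compression $q_n=\mathcal C_{k\ell_t}\big(\nabla f_n(y_t)-\nabla f_n(y_{\pi(t)})\big)$.
>    - The server sets $h_t=h_{\pi(t)}+\lambda(y_t-y_{\pi(t)})+\frac1N\sum_nq_n$, and computes $x_t,z_t$ by (4).
> 3. Return $x_{T-1}$.

> **Algorithm 2: HAF$(w_0,I)$**
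>
> 1. For $i=0,\dots,I-1$, with $\lambda_i=2^{-i}L$ and $m_i=\lceil40M/\lambda_i\rceil$:
>    - *Key frame.* The server broadcasts $w_i$ and $m_i$. Clients upload $A_{m_i}\nabla f_n(w_i)$. The server decodes the average of these sketches into $\hat g_i$.
>    - Set $w_{i+1}=\text{Epoch}\big(\lambda_i,\,w_i,\,\hat g_i+\lambda_i(w_i-w_0)\big)$.
> 2. Return $w_I$.

A client evaluates at most two gradients per round and retains nothing. The server stores no client-specific data. Of the past pairs $(y_s,h_s)$, it needs only those on the current chain of references, of which there are at most $J+1$.

## 4. Analysis

We make the following assumptions.

**Assumption 1.** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer $x^\star$ with $\|w_0-x^\star\|\le R$. We write $f^\star=f(x^\star)$.

**Assumption 2.** Each $f_n$ is convex and satisfies $\|\nabla f_n(x)-\nabla f_n(y)\|_1\le M_n\|x-y\|_\infty$. We write $M=\frac1N\sum_nM_n$.

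Assumption 2 makes $\nabla f$ $M$-Lipschitz, so we take $L\le M$. It holds for all smooth convex losses, with $M_n$ at most $d$ times the Euclidean smoothness constant of $f_n$. It is unaffected by adding linear terms to the $f_n$, so it does not limit gradient dissimilarity. Often $M$ does not grow with the dimension at all.

**Example 3.** Let $f_n(X)$ be an average of terms $\varphi_j(X\xi_j)$, with $\varphi_j$ convex and $1$-smooth, as in softmax regression. Since $\|X\xi\|\le\|X\|_\infty\|\xi\|$, we can take $M_n$ to be the average of $\|\xi_j\|^2$. Unit-norm features thus give $M\le1$ in the low-rank case, for any number of features and classes.

Throughout, let

$$\kappa=LR^2/\varepsilon\ \ge2,\qquad S=MR^2/\varepsilon .$$

All proofs are in Appendix B, and all implied constants are absolute.

**Theorem 1.** *Under Assumptions 1 and 2, HAF with $I=\lceil\log_2(5\kappa/2)\rceil$ returns a point with $f(w_I)-f^\star\le\varepsilon$. It uses*

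$$O(\sqrt\kappa)\ \text{rounds}\qquad\text{and an upload of}\qquad O(S\log^3\kappa)\ \text{per client}.$$

Either type of compressor can also be used alone.

**Corollary 1 (Greedy messages only).** *Suppose that $\nabla f_n(x^\star)=0$ for all $n$, which follows from the dissimilarity assumption of [1] with any finite $B$. Then Theorem 1 holds with greedy key frames, $\hat g_i=\frac1N\sum_n\mathcal C_{m_i}(\nabla f_n(w_i))$. Without this condition, it holds with uncompressed key frames and an additional upload of $O(d\log\kappa)$.*

**Corollary 2 (Linear messages only).** *Suppose that every message is a linear sketch, and that the server averages before decoding. Then Theorem 1 needs Assumption 2 only for $f$ itself, with constant $M$. The $f_n$ may be arbitrary differentiable functions.*

The server can lower the upload further by nesting epochs. Clients still perform the same two operations.

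**Theorem 2.** *Under Assumptions 1 and 2, there are deterministic variants of HAF that reach accuracy $\varepsilon$ with:*

*(a) upload $O(S)$, in $\sqrt\kappa\,(\log\kappa)^{o(1)}$ rounds;*

*(b) upload $O\big(\sqrt{dS}\,\log(S/d)\big)$, in $\sqrt\kappa\,(\log\kappa)^{1+o(1)}$ rounds, provided $S\ge2d$.*

*Here $o(1)$ refers to $\kappa\to\infty$.*

Table 1 compares these bounds with earlier ones. If $M=O(L)$, Theorem 1 replaces the upload $d\sqrt\kappa$ of uncompressed acceleration by $\kappa\log^3\kappa$. For a large enough model, the entire run then costs less than one gradient. At higher accuracy, Theorem 2(b) still saves a factor $\sqrt{dL/M}$, up to a logarithm. These results do not contradict the lower bound in [7], which concerns worst-case contractive compressors.

**Table 1.** Guarantees for convex losses in the sparse case. CORE assumes $\nabla^2f\preceq H$ for a fixed matrix $H$.

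| Method | Compression | Rounds | Upload per client |
|---|---|---|---|
| Nesterov's method | none | $O(\sqrt\kappa)$ | $O(d\sqrt\kappa)$ |
| NEOLITHIC [7] | top-$k$ | $\tilde O(\frac dk\sqrt\kappa)$ | $\tilde O(d\sqrt\kappa)$ |
| CORE-GD [15] | random, unbiased | $O(\kappa)$ | $O(\operatorname{tr}(H)R^2/\varepsilon)$ |
| Theorem 1 | deterministic, biased | $O(\sqrt\kappa)$ | $O(S\log^3\kappa)$ |
| Theorem 2(a) | deterministic, biased | $\tilde O(\sqrt\kappa)$ | $O(S)$ |
| Theorem 2(b) | deterministic, biased | $\tilde O(\sqrt\kappa)$ | $\tilde O(\sqrt{dS})$ |

## 5. Lower Bounds

We now show that, in high dimension, control variates could not improve Theorem 1 by much. All instances below satisfy Assumptions 1 and 2 with $w_0=0$ and any prescribed $M\ge L$.

**Theorem 3 (Upload).** *Let $\kappa\ge16$ and $s=\lfloor S/8\rfloor\le d$.*

*(a) Fix any $N$, and consider a protocol with self-delimiting binary messages that reaches accuracy $\varepsilon$ with probability at least $1/2$ on every instance. It may use client state, shared randomness, and unlimited computation, rounds and download. In the worst case, some client sends at least $s/6-1$ bits in the sparse case, and at least $sp/6-1$ bits in the low-rank case.*

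*(b) Let $N=1$. A method whose output lies in the span of the transmitted coordinate vectors, or rank-one matrices, needs upload at least $3s/4$ on some instance.*

Our upper bounds count real numbers, so part (a) matches them only up to word length and logarithms. Part (b) shows that the order $S$ in Theorem 2(a) cannot be lowered by methods of that type.

**Theorem 4 (Rounds).** *Let $1\le Q<d$. Every deterministic method that evaluates the losses and their gradients at no more than $Q$ points has error*
$$\Omega\!\left(\frac{LR^2}{Q^2\log(Q+1)}\right)$$
*on some instance with identical clients.*

Thus, when $d>\sqrt\kappa$, deterministic methods that query a bounded number of points per round need $\Omega(\sqrt{\kappa/\log\kappa})$ rounds. This holds even if $M=L$ and nothing is compressed.

## 6. Conclusion

For convex losses, greedy compression needs neither control variates nor similar clients. Hierarchical prediction, coupled with the optimizer, keeps the accelerated rate and brings the upload close to its minimum in high dimension.

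Our results assume exact local gradients and full participation, and message sizes vary between rounds. They do not cover the non-convex global losses considered in [1]. The constants are large, and we report no experiments. We have no matching lower bound for Theorem 2(b). Finally, Theorem 3(a) uses unequal constants $M_n$, so further savings may be possible when these are balanced.

## A. Additional Compressor Details

We use the $M^*$ bound [23, Theorem 9.4.2]. If $K$ is a bounded set and $A$ has $r$ independent standard Gaussian rows, then
$$\mathbb E\operatorname{diam}(K\cap\ker A)\le \frac{C}{\sqrt r}\,\mathbb E\sup_{v\in K}\langle\xi,v\rangle ,$$
where $\xi$ is standard Gaussian and $C$ is absolute.

Take $K$ to be the unit ball of $\|\cdot\|_1$. The last expectation is then $\mathbb E\|\xi\|_\infty$. It is at most $\sqrt{2\ln2d}$ in the sparse case and $\sqrt d+\sqrt p$ in the low-rank case. Hence some $A_m$ of the size stated in Example 2 satisfies $\|u\|\le\|u\|_1/(2\sqrt m)$ on its kernel. The decoding error lies in this kernel and has $\|\cdot\|_1$-norm at most $2\|v\|_1$. This proves (2) for all $v$ simultaneously.

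## B. Proofs

For a differentiable convex function $F$, write
$$D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle,\qquad \operatorname{gap}_F(x)=F(x)-\min F .$$
Define
$$\delta(x,y)=\frac1N\sum_n\|\nabla f_n(x)-\nabla f_n(y)\|_1.$$
This quantity is symmetric and satisfies the triangle inequality. By (2), one round of order $m$ at the points $x,y$ gives the server $\nabla f(x)-\nabla f(y)$ with error at most $\delta(x,y)/\sqrt m$.

**Lemma 1.** *For all $x,y$, we have $\delta(x,y)^2\le2M\,D_f(x,y)$.*

*Proof.* The function $\varphi=D_{f_n}(\cdot,y)$ is nonnegative and satisfies
$$\varphi(x+v)\le\varphi(x)+\langle\nabla\varphi(x),v\rangle+\tfrac{M_n}2\|v\|_\infty^2.$$
Minimizing over $v$ gives $\|\nabla f_n(x)-\nabla f_n(y)\|_1\le\sqrt{2M_nD_{f_n}(x,y)}$. Average over $n$ and apply Cauchy–Schwarz. ∎

### B.1 One epoch

Let $F$ be $\lambda$-strongly convex and $\Lambda$-smooth, with minimizer $u$. Run (3)–(4) with any $T=2^J\ge2$ and arbitrary vectors $h_t=\nabla F(y_t)+r_t$. Put $D_t=D_F(y_{\pi(t)},y_t)$. For $0\le t<T$, define

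$$\Psi_t=b_{t+1}\operatorname{gap}_F(x_t)+W\!\!\sum_{s:\,\pi(s)\le t<s}\!\!\operatorname{gap}_F(y_{\pi(s)})+\frac\lambda2\|z_t-u\|^2+W\sum_{s=1}^tD_s ,$$

where $s$ ranges over $\{1,\dots,T-1\}$. All four terms are nonnegative.

**Lemma 2.** *For $0\le t<T$,*

$$\sqrt{\Psi_t}\le\sqrt{2\operatorname{gap}_F(y_0)}+\frac a{\sqrt\lambda}\sum_{s=1}^t\|r_s\| .\tag{5}$$

*Moreover, $\operatorname{gap}_F(x_{T-1})\le\Psi_{T-1}/(aT)$, and $\lambda\|y_t-u\|^2\le4\Psi_{t-1}$ for $1\le t<T$.*

*Proof.* Normalize $\min F=0$. Since $b_1+Wc_1=1$, strong convexity gives $\Psi_0\le2F(y_0)$.

Fix $t\ge1$ and let $g=\nabla F(y_t)$. Let $j$ be the number of rounds whose reference is $t$. When we pass from $\Psi_{t-1}$ to $\Psi_t$, the first sum loses the index $s=t$ and gains these $j$ indices. Hence $c_{t+1}=c_t-1+j$, which implies $b_{t+1}+Wj=b_t+W+a$. Therefore

$$\begin{aligned}\Psi_t-\Psi_{t-1}={}&\big[(b_t+W+a)F(y_t)-b_tF(x_{t-1})-WF(y_{\pi(t)})+WD_t\big]\\&+b_{t+1}\big[F(x_t)-F(y_t)\big]+\tfrac\lambda2\big[\|z_t-u\|^2-\|z_{t-1}-u\|^2\big].\end{aligned}\tag{6}$$

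For the first term, convexity and the definition of $D_t$ give

$$\begin{aligned}F(y_t)-F(x_{t-1})&\le\langle g,y_t-x_{t-1}\rangle,\\F(y_t)-F(y_{\pi(t)})+D_t&=\langle g,y_t-y_{\pi(t)}\rangle,\\F(y_t)&\le\langle g,y_t-u\rangle .\end{aligned}$$

Add these with weights $b_t,W,a$. By the definition of $y_t$, the first term of (6) is at most $a\langle g,z_{t-1}-u\rangle$.

For the second term, let $\gamma=1/(4\Lambda b_{t+1})\le1/(2\Lambda)$. Smoothness gives
$$F(x_t)-F(y_t)\le-\gamma\langle h_t-r_t,h_t\rangle+\tfrac\gamma4\|h_t\|^2\le-\tfrac\gamma4\|h_t\|^2+\tfrac\gamma2\|r_t\|^2 .$$
Since $\gamma b_{t+1}=2a^2/\lambda$, the second term is at most $-\frac{a^2}{2\lambda}\|h_t\|^2+\frac{a^2}\lambda\|r_t\|^2$.

The third term equals $-a\langle h_t,z_{t-1}-u\rangle+\frac{a^2}{2\lambda}\|h_t\|^2$. Summing the three terms and using $\|z_{t-1}-u\|^2\le2\Psi_{t-1}/\lambda$, we obtain

$$\Psi_t\le\Psi_{t-1}-a\langle r_t,z_{t-1}-u\rangle+\frac{a^2}\lambda\|r_t\|^2\le\Big(\sqrt{\Psi_{t-1}}+\frac a{\sqrt\lambda}\|r_t\|\Big)^2 .$$

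This proves (5). The second claim follows from $b_T=1+a(T-1)\ge aT$. For the third, Jensen's inequality, strong convexity and $a\le1$ give
$$(b_t+W+a)\tfrac\lambda2\|y_t-u\|^2\le b_tF(x_{t-1})+WF(y_{\pi(t)})+\tfrac\lambda2\|z_{t-1}-u\|^2\le\Psi_{t-1},$$
and $b_t\ge1/2$. ∎

Call a protocol a *$\lambda$-solver* if it has the following property. For every function $F=f+\frac\lambda2\|\cdot\|^2+\text{(affine)}$, given only a point $v$ and the vector $\nabla F(v)$, it returns $v^+$ with
$$\operatorname{gap}_F(v^+)\le\tfrac1{16}\operatorname{gap}_F(v).$$

**Lemma 3.** *For $0<\lambda\le L$, Algorithm 1 is a $\lambda$-solver. It uses $O(\sqrt{L/\lambda})$ rounds and upload $O\big(\frac M\lambda\log^3\frac{2L}\lambda\big)$.*

*Proof.* The function $F$ is $\lambda$-strongly convex and $2L$-smooth, and $D_f\le D_F$. Let $e_s$ be the error in the averaged message of round $s$. Lemma 1 gives
$$\|e_s\|^2\le\frac{2MD_s}{k\ell_s}.$$

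We have $r_0=0$ and $r_t=r_{\pi(t)}+e_t$. The map $\pi$ clears the lowest nonzero binary digit, so $e_s$ enters $r_t$ exactly when $s\le t<s+\ell_s$. Each of the $J$ possible values of $\ell_s$ contributes $T/2$ to $\sum_s\ell_s$, so this sum equals $JT/2$. Finally, $\sum_sD_s\le\Psi_{T-1}/W=2J\Psi_{T-1}$. By Cauchy–Schwarz,

$$\sum_{t=1}^{T-1}\|r_t\|\le\sum_s\ell_s\|e_s\|\le\sqrt{\frac{2M}k}\sum_s\sqrt{\ell_sD_s}\le J\sqrt{\frac{2MT\,\Psi_{T-1}}k}\le\sqrt{2\Lambda\Psi_{T-1}} .$$

Since $a/\sqrt\lambda=1/\sqrt{8\Lambda}$, inequality (5) yields
$$\sqrt{\Psi_{T-1}}\le\sqrt{2\operatorname{gap}_F(y_0)}+\tfrac12\sqrt{\Psi_{T-1}}.$$
Hence $\Psi_{T-1}\le8\operatorname{gap}_F(y_0)$. As $aT\ge128$, the gap shrinks by a factor of at least $16$.

By construction, $T=O(\sqrt{L/\lambda})$. Since $J^2TM/\Lambda\ge1$, the upload is at most $kJT/2\le J^3T^2M/\Lambda=O(J^3M/\lambda)$. ∎

**Lemma 4.** *If a $\lambda$-solver is given $\nabla F(v)+r$ in place of $\nabla F(v)$, its output satisfies*
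$$\operatorname{gap}_F(v^+)\le\tfrac14\operatorname{gap}_F(v)+2\|r\|^2/\lambda .$$

*Proof.* The solver runs exactly as it would on $\tilde F=F+\langle r,\cdot\rangle$. Let $u$ minimize $F$. For every $x$, Young's inequality and strong convexity give
$$|\langle r,x-u\rangle|\le\frac{\|r\|^2}{2\lambda}+\operatorname{gap}_F(x).$$
Applying this at $x$ and at the minimizer of $\tilde F$, we obtain
$$\operatorname{gap}_{\tilde F}(x)\le2\operatorname{gap}_F(x)+\|r\|^2/\lambda .$$
The same inequality holds with $F$ and $\tilde F$ exchanged. Therefore
$$\operatorname{gap}_F(v^+)\le\tfrac2{16}\big(2\operatorname{gap}_F(v)+\|r\|^2/\lambda\big)+\|r\|^2/\lambda.\qquad∎$$

### B.2 Proof of Theorem 1 and its corollaries

Since $\nabla f(x^\star)=0$, we have $\|\nabla f(w_i)\|_1\le\delta(w_i,x^\star)$. The average of the clients' sketches is the sketch of $\nabla f(w_i)$. Thus (2) and Lemma 1 give

$$\|\hat g_i-\nabla f(w_i)\|^2\le\frac{\delta(w_i,x^\star)^2}{m_i}\le\frac{\lambda_i}{20}\big(f(w_i)-f^\star\big).\tag{7}$$

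Let $F_i=f+\frac{\lambda_i}2\|\cdot-w_0\|^2$. Comparison with $x^\star$ shows that $\min F_i\le f^\star+\lambda_iR^2/2$, and that the minimizer of $F_i$ lies within distance $R$ of $w_0$. Evaluating $F_i$ at the minimizer of $F_{i+1}$ then gives
$$\min F_i\le\min F_{i+1}+\lambda_iR^2/4.$$

We show by induction that $\operatorname{gap}_{F_i}(w_i)\le2\lambda_iR^2$, which implies $f(w_i)-f^\star\le\frac52\lambda_iR^2$. For $i=0$, the gap is at most $f(w_0)-f^\star\le LR^2/2$. If the claim holds for $i$, then Lemmas 3 and 4 together with (7) give
$$\operatorname{gap}_{F_i}(w_{i+1})\le\tfrac12\lambda_iR^2+\tfrac14\lambda_iR^2 .$$
Since $F_{i+1}\le F_i$, it follows that
$$\operatorname{gap}_{F_{i+1}}(w_{i+1})\le\tfrac34\lambda_iR^2+\tfrac14\lambda_iR^2=2\lambda_{i+1}R^2.$$

Hence $f(w_I)-f^\star\le\frac52\,2^{-I}LR^2\le\varepsilon$. Since $2^I\le5\kappa$, the number of rounds is $\sum_{i<I}O(2^{i/2})=O(\sqrt\kappa)$. The key frames have total order $O(S)$. The other messages have total order $\sum_{i<I}O\big((i+1)^32^iM/L\big)=O(S\log^3\kappa)$. This proves Theorem 1.

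For Corollary 1, the condition $\nabla f_n(x^\star)=0$ gives $\frac1N\sum_n\|\nabla f_n(w_i)\|_1=\delta(w_i,x^\star)$, so greedy key frames satisfy (7). Uncompressed key frames satisfy (7) trivially, and there are $I$ of them.

For Corollary 2, linearity makes the iterates identical to those of a single client holding $f$. The proofs above use no property of the compressor other than (2). ∎

### B.3 Proof of Theorem 2

The accuracy argument in Section B.2 applies with any $\lambda_i$-solvers in place of Algorithm 1. We now construct cheaper ones.

**Lemma 5.** *Let $q\ge2$ and $q\lambda\le L$. From any $(q\lambda)$-solver one can build a $\lambda$-solver that calls it $O(\sqrt q\log q)$ times. Each call is preceded by one round of order $\min\{d,O(qM/\lambda)\}$, and there is no other communication.*

*Proof.* Let $F$ and $v$ be the input. Let $u$ minimize $F$, and put $\Delta=\operatorname{gap}_F(v)$. With $\beta=(q-1)\lambda$, define
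$$F_y=F+\tfrac\beta2\|\cdot-y\|^2,\qquad P(y)=\arg\min F_y,\qquad G(y)=\min F_y .$$
We use the standard properties of the Moreau envelope $G$. It is $\beta$-smooth, with $\nabla G(y)=\beta(y-P(y))$. Its strong convexity constant is at least $\lambda\beta/(\lambda+\beta)\ge\lambda/2$. It satisfies $G\le F$, and it has the same minimizer and minimum as $F$.

*Step 1: approximating $P(y)$.* Let
$$\theta=2^{-27}q^{-2},\qquad m=\Big\lceil\frac{32M}{\theta q\lambda}\Big\rceil=O(qM/\lambda),\qquad\Gamma=\operatorname{gap}_{F_y}(v).$$
Start from $v_0=v$. Given $v_j$, run one round of order $m$ at the points $v_j,v$. Because the server knows $\nabla F(v)$, it obtains $\nabla F_y(v_j)$ up to an error $r$ with $\|r\|\le\delta(v_j,v)/\sqrt m$. It passes $v_j$ and this estimate to the $(q\lambda)$-solver, and calls the result $v_{j+1}$.

Suppose that $\operatorname{gap}_{F_y}(v_j)\le\Gamma$. Since $D_f(\cdot,P(y))\le D_{F_y}(\cdot,P(y))=\operatorname{gap}_{F_y}$, Lemma 1 gives
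$$\delta(v_j,v)\le\delta(v_j,P(y))+\delta(v,P(y))\le2\sqrt{2M\Gamma}.$$
Lemma 4 then yields
$$\operatorname{gap}_{F_y}(v_{j+1})\le\tfrac14\operatorname{gap}_{F_y}(v_j)+\tfrac12\theta\Gamma\le\Gamma .$$
By induction, $\operatorname{gap}_{F_y}(v_j)\le(4^{-j}+\frac23\theta)\Gamma$. After $\lceil\log_4(3/\theta)\rceil=O(\log q)$ calls, we have a point $\tilde P(y)$ whose $F_y$-gap is at most $\theta\Gamma$.

Now suppose that $\lambda\|y-u\|^2\le64\Delta$. Since $\lambda\|v-u\|^2\le2\Delta$, we have $\lambda\|v-y\|^2\le89\Delta$. Hence $\Gamma\le\Delta+\frac\beta2\|v-y\|^2\le45q\Delta$. Using the $(q\lambda)$-strong convexity of $F_y$, we conclude that

$$\operatorname{gap}_{F_y}(\tilde P(y))\le\frac\Delta{64},\qquad\beta^2\|\tilde P(y)-P(y)\|^2\le90\,\theta q^2\lambda\Delta\le2^{-20}\lambda\Delta .\tag{8}$$

*Step 2: minimizing $G$.* Run (3)–(4) on $G$ from $y_0=v$, with parameters $(\lambda/2,q\lambda)$ in place of $(\lambda,\Lambda)$ and with $h_t=\beta(y_t-\tilde P(y_t))$. Then $a=1/(4\sqrt q)$. Choose the power of two $T$ with $512\le aT<1024$.

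We claim that $\Psi_t\le8\Delta$ for all $t$. This holds for $t=0$. If it holds before time $t$, then the last part of Lemma 2 gives $\lambda\|y_s-u\|^2\le64\Delta$ for $1\le s\le t$. So (8) applies at these points, and (5) gives
$$\sqrt{\Psi_t}\le\sqrt{2\Delta}+aT\sqrt{2/\lambda}\cdot2^{-10}\sqrt{\lambda\Delta}\le2\sqrt{2\Delta}.$$

The point $y=x_{T-1}$ therefore has $\operatorname{gap}_G(y)\le\Delta/64$. By strong convexity of $G$, (8) also applies at $y$. Return $\tilde P(y)$. It satisfies
$$F(\tilde P(y))\le F_y(\tilde P(y))\le G(y)+\Delta/64\le\min F+\Delta/32 .$$
We have evaluated $\tilde P$ at $T=O(\sqrt q)$ points. ∎

*Proof of Theorem 2(a).* Call a pair $(\rho,U)$ with $\rho\ge1$ *achievable* if, for every $\lambda\in[L/(5\kappa),L]$, some $\lambda$-solver uses at most $\rho\sqrt{L/\lambda}$ rounds and upload at most $UM/\lambda$. By Lemma 3, a pair with $\rho=O(1)$ and $U=U_0=\Theta(\log^3\kappa)$ is achievable.

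Let $(\rho,U)$ be achievable with $U\ge4$, and set $q=\sqrt U$. For $\lambda\le L/q$, Lemma 5 gives a solver with $O(\rho\log q)\sqrt{L/\lambda}$ rounds and upload
$$O(\sqrt q\log q)\Big(q+\frac Uq\Big)\frac M\lambda=O\big(U^{3/4}\log U\big)\frac M\lambda .$$
For $\lambda>L/q$, Lemma 3 already meets these bounds.

Hence there are absolute constants $C$ and $U_*$ such that $(C\rho\log U,\,U^{4/5})$ is achievable whenever $U\ge U_*$. After $O(\log\log U_0)$ repetitions, we have $U<U_*$ and
$$\rho\le(C\log U_0)^{O(\log\log U_0)}=U_0^{o(1)}=(\log\kappa)^{o(1)}.$$
Use these solvers in Algorithm 2 and sum the geometric series over the epochs. ∎

*Proof of Theorem 2(b).* If $M>dL$, run HAF without compression. Its upload is $O(d\sqrt\kappa)=O(\sqrt{dS})$.

Now assume $M\le dL$, so that $S/d\le\kappa$. For epochs with $M/\lambda_i<2d$, use the solvers from part (a). Their total upload is $O(d)$.

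For every other epoch, apply Lemma 5 to the solver from part (a), with $q_i=M/(d\lambda_i)$. This is allowed because $q_i\ge2$ and $q_i\lambda_i=M/d\le L$. The key frame, each call and each extra round have upload $O(d)$. The epoch therefore has upload $O(d\sqrt{q_i}\log q_i)$ and uses $O(\rho\log q_i)\sqrt{L/\lambda_i}$ rounds. The $q_i$ double from one epoch to the next and are at most $5S/d$. Summing gives the claim. ∎

### B.4 Proofs of the lower bounds

*Proof of Theorem 3.* Let $\Pi$ keep the first $s$ entries, or the first $s$ rows. For $x^\star=\Pi x^\star$ of norm $R$, set
$$f(x)=\frac M{2s}\|\Pi x-x^\star\|^2,\qquad f_1=Nf,\qquad f_2=\dots=f_N=0 .$$
Since $\|\Pi v\|_1\le s\|v\|_\infty$, Assumption 2 holds. Since $S\ge16$, we have $s\ge S/16$. Thus $M/s\le16\varepsilon/R^2\le L$, and Assumption 1 holds. Any $\varepsilon$-accurate output satisfies

$$\|\Pi x-x^\star\|^2\le2sR^2/S\le R^2/4 .\tag{9}$$

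(a) Let $b=s$ in the sparse case and $b=sp$ in the low-rank case. Choose the $b$ free entries of $x^\star$ independently and uniformly from $\{\pm R/\sqrt b\}$. By (9), an accurate output has the wrong sign in at most $b/4$ of these positions. By Hoeffding's inequality, a fixed output achieves this with probability at most $e^{-b/8}$.

Fix the protocol's randomness. The output is then determined by the messages of client 1. If these total at most $U$ bits, there are at most $2^U$ possible outputs. Averaging over the randomness gives $2^Ue^{-b/8}\ge1/2$, so $U\ge b/6-1$.

(b) Let $x^\star$ have $s$ entries, or $s$ singular values, equal to $R/\sqrt s$. After upload $m$, the point $\Pi x$ has sparsity or rank at most $m$. Hence $\|\Pi x-x^\star\|^2\ge(s-m)R^2/s$, by Eckart–Young in the low-rank case. Together with (9), this gives $m\ge3s/4$. ∎

*Proof of Theorem 4.* We adapt the local smoothing construction of [25]. Let $T=Q+1$, and regard the output as query number $T$. We work in $\mathbb R^T$, identified with the first $T$ entries or diagonal entries of the model. This is valid in the low-rank case because diagonal entries are bounded by the spectral norm. Set
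$$\nu=2+\ln T,\qquad\beta=\frac L{e^2\nu},\qquad\eta=\frac R{4T^{3/2}},\qquad G=\frac{\beta\eta}8 .$$
At query $i$, let $j_i$ be an unused coordinate where the query has the largest magnitude, and let $\sigma_i\in\{\pm1\}$ be its sign. Give every client the loss
$$f(x)=\min_h\Big\{\varphi(x+h)+\frac\beta2\|h\|_\nu^2\Big\},\qquad\varphi(x)=G\max\Big\{-\frac R{\sqrt T},\ \max_{i\le T}(\sigma_ix_{j_i}-i\eta)\Big\}.$$

*The instance is admissible.* The function $\frac12\|\cdot\|_\nu^2$ is $(\nu-1)$-smooth with respect to $\|\cdot\|_\nu$, and $\|\cdot\|_\nu\le e\|\cdot\|_\infty$ on $\mathbb R^T$. Infimal convolution with a convex function preserves convexity and smoothness. So $f$ is convex and $L$-smooth with respect to $\|\cdot\|_\infty$, and hence also in the Euclidean norm. Its minimum is $-GR/\sqrt T$. This is attained at the point with $x_{j_i}=-\sigma_iR/\sqrt T$, whose norm is $R$.

*The construction is consistent.* The function $\varphi$ is $G$-Lipschitz in $\|\cdot\|_\infty$, so the minimizing $h$ satisfies $\|h\|_\infty\le2G/\beta=\eta/4$. The same holds if the inner maximum is truncated to its first $i$ terms. At query $i$, every later term is at least $\eta$ below term $i$. The later terms thus do not affect $\varphi$ within $\ell_\infty$-distance $\eta/2$ of the query, nor $f$ within distance $\eta/4$. The answer to query $i$ therefore depends only on choices already made.

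*The error is large.* At the output, $\varphi\ge-GT\eta$. Hence $f\ge-GT\eta-G\eta/4\ge-GR/(2\sqrt T)$. The error is at least
$$\frac{GR}{2\sqrt T}=\frac{LR^2}{64e^2\nu T^2}.\qquad∎$$
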